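# Conditional Monte Carlo Density Estimation for Sums of Independent Unimodal Variables, with a Universal Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual conditional Monte Carlo estimators of the density of a sum deteriorate as the number $n$ of terms grows, and are sensitive to the laws of the terms. We give an unbiased estimator with no tuning parameter whose $L^1$ error after $R$ replications is at most $33/\sqrt R$ in root mean square. This holds for every $n$ and all independent summands having unimodal densities with known modes. No moments, smoothness, boundedness or common distribution are assumed. The work is $O(n)$ per replication and evaluation point. A second bound, depending on shape and mixing parameters but not on the size of the portfolio, covers the individual and compound Poisson risk models with standard claim laws, and Markov-modulated sums whose transition probabilities are bounded below. The estimator replaces the summands one at a time and weights each by its square. No other power gives a uniform bound.

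*Keywords:* Asmussen–Kroese estimator; Compound Poisson sum; Density estimation; Total variation; Unimodality; Value-at-Risk

## 1 Introduction

Let $f$ be the density of a sum $S_n=X_1+\cdots+X_n$ of independent r.v.'s with densities $p_1,\dots,p_n$. Conditional Monte Carlo (CdMC) estimates $f(x)$ by simulating all terms but the last and returning $p_n(x-S_{n-1})$. The average $\widehat f_R$ of $R$ replications is unbiased and needs no bandwidth. The idea appears in Asmussen & Glynn (2007) p. 146. It was developed by Asmussen (2017), who also proposed averaging over the omitted term,

$$\frac1n\sum_{k=1}^n p_k(x-S_n+X_k).\tag{1.1}$$

These estimators have two weaknesses:

- They deteriorate with $n$. Asmussen (2017) observed for the c.d.f. that the gains from conditioning and averaging fade as $n$ grows. For i.i.d. terms, (1.1) needs at least of order $\sqrt n$ replications, and so work $n^{3/2}$, to reach $L^1$ error $1/2$ (Section 6).
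- They depend on the laws. For example, the integrated second moment of $p_n(x-S_{n-1})$ is $\int p_n^2$. This is infinite for gamma or Weibull terms with shape at most $1/2$.

We show that one estimator removes both weaknesses for all unimodal summands. Shift each term so that its mode is $0$, draw an independent copy $X_1',\dots,X_n'$, and put

$$T_k=\sum_{j<k}X_j'+\sum_{j>k}X_j,\qquad V_k=\sum_{j<k}(X_j')^2+\sum_{j>k}X_j^2 .$$

The *sweep estimator* is

$$Z(x)=\sum_{k=1}^n\frac{(x-T_k)^2}{(x-T_k)^2+V_k}\;p_k(x-T_k).\tag{1.2}$$

Our main result, Theorem 2.2, says that $Z$ is unbiased and that

$$\mathbb E\int|\widehat f_R(x)-f(x)|\,\mathrm dx\le\frac{33}{\sqrt R}$$

for all $n$ and all unimodal $p_1,\dots,p_n$. The densities may have poles and jumps, arbitrarily heavy tails, and unrelated scales. By contrast, an estimator that only sees draws of $S_n$ has no uniform rate over this class, even for $n=1$ (Devroye & Györfi, 1985, Ch. 4).

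The closest earlier work is the following. L'Ecuyer *et al.* (2022) obtain the rate $R^{-1/2}$ for CdMC in general models, on a bounded interval and assuming a square integrable bound on the conditional density. Their constant depends on the model, and so does their choice of what to hide. Gilbert *et al.* (2023) obtain faster quasi-Monte Carlo rates under smoothness and monotonicity conditions. Laub *et al.* (2019) differentiate the estimator of Asmussen & Kroese (2006), henceforth AK, and also study a likelihood ratio estimator. The latter needs a differentiable density, and its variance involves the score, which is not controlled on the unimodal class. Their experiments show no single method to be best. In statistics, root-$R$ estimation of the density of a sum with fixed $n$ goes back to Frees (1994). We know of no earlier bound that is uniform in both $n$ and the unimodal laws.

Both ingredients of (1.2) have precedents. Replacing inputs one at a time is the winding stairs design of Jansen *et al.* (1994), and Gelfand & Smith (1990) average conditional densities along a Gibbs sampler. The weights are a soft form of the AK rule, which gives all weight to the largest term. They resemble the power heuristic of Veach & Guibas (1995).

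Sections 2 and 3 state and prove the main theorem. Section 4 allows atoms at zero, several modes and weak dependence. Section 5 treats Value-at-Risk (VaR) and conditioning on the sum. Section 6 shows that the sweep, the exponent 2 and some condition on shape are all needed.

### Conventions

We write $X=(X_1,\dots,X_n)$ and $0/0=0$. The letter $C$ denotes an absolute constant that may change from line to line. Drawing a summand or evaluating its density counts as one operation. For a nonnegative random function $Z$, put

$$\kappa(Z)=\int\big(\mathbb EZ(x)^2\big)^{1/2}\,\mathrm dx .$$

The functional $\kappa$ is monotone and, by Minkowski's inequality, subadditive over sums and integrals. For our estimators it does not depend on the versions chosen for the densities. If $\mathbb EZ=f$ a.e., Minkowski's inequality also gives

$$\big(\mathbb E\|\widehat f_R-f\|_1^2\big)^{1/2}\le\int\big(\operatorname{Var}Z(x)/R\big)^{1/2}\mathrm dx\le\kappa(Z)/\sqrt R.\tag{1.3}$$

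## 2 The Sweep Estimator

All the $T_k$ and $V_k$ come from forward and backward partial sums. One replication therefore uses at most $2n$ draws, and $O(n)$ further operations for each $x$.

Let $Z_k(x)$ be the $k$th term of (1.2), and put

$$Y_k(x)=(X_1',\dots,X_{k-1}',\,x-T_k,\,X_{k+1},\dots,X_n).$$

The coordinates of $Y_k(x)$ add up to $x$, and

$$Z_k(x)=\pi_k\big(Y_k(x)\big)\,p_k(x-T_k),\qquad \pi_k(y)=\frac{y_k^2}{y_1^2+\cdots+y_n^2}.$$

For later use, we allow $X_k$ to have an atom at $0$. In that case $p_k$ is the density of the rest of its law.

**Proposition 2.1.** *For bounded Borel functions $h$ on $\mathbb R$ and $\xi$ on $\mathbb R^n$,*

$$\int h(x)\,\mathbb E\sum_kZ_k(x)\,\xi\big(Y_k(x)\big)\,\mathrm dx=\mathbb E\big[h(S_n)\xi(X);\,X\ne0\big].\tag{2.1}$$

*In particular, $f=\mathbb EZ$ is a density of $\mathbb P(S_n\in\cdot\,,X\ne0)$. If there are no atoms, then $\mathbb EZ(x)=p_1*\cdots*p_n(x)$ for every $x\ne0$.*

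*Proof.* Substitute $t=x-T_k$ in the $k$th term. The other coordinates of $Y_k$ have the law of $(X_j)_{j\neq k}$, and $\pi_k$ vanishes when $t=0$. Hence that term equals $\mathbb E[h(S_n)\xi(X)\pi_k(X)]$. Now use $\sum_k\pi_k=1$ away from the origin.

If there are no atoms, $\mathbb EZ_k(x)$ is the integral of $\pi_k(y)\prod_jp_j(y_j)$ over the hyperplane $\sum_j y_j=x$ with respect to $\prod_{j\ne k}\mathrm dy_j$. This measure on the hyperplane is the same for all $k$, so summing gives the convolution integral. □

A density is *unimodal about $0$* if it is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

**Theorem 2.2.** *Let $X_1,\dots,X_n$ be independent with densities that are unimodal about $0$. Then $\kappa(Z)\le33$. Consequently, for all $n$ and $R$,*

$$\big(\mathbb E\|\widehat f_R-f\|_1^2\big)^{1/2}\le 33/\sqrt R .$$

**Remark 2.3.** The intuition is as follows. For i.i.d. light-tailed terms, the $n$ kernels in (1.1) all sit near $S_n$, whereas $f$ has width of order $\sqrt n$. The centres $T_k$ in (1.2) perform a random walk that travels this whole width. Thus $Z$ behaves like a local time divided by a quadratic variation. That the path of a rough stationary process reveals its marginal density at the parametric rate was noted by Castellana & Leadbetter (1986). When a few terms dominate there is no such averaging, and the weights then act like the AK rule. ◊

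## 3 Unimodal Summands

We first bound the estimator with its denominators removed, and then restore them by a Laplace transform. The first lemma is a form of the inequality of Carlson (1934).

**Lemma 3.1.** *Suppose that $A(x)\ge0$ and $\mathbb EA(x)^2\le H\,\mathbb EA(x)$ for all $x$. For some $c$, let $m_0=\int\mathbb EA(x)\,\mathrm dx$ and $m_2=\int(x-c)^2\,\mathbb EA(x)\,\mathrm dx$ be finite. Then*

$$\kappa(A)\le(2\pi H)^{1/2}(m_0m_2)^{1/4}.$$

*Proof.* We may assume $m_0>0$. The Cauchy–Schwarz inequality with weight $u^2+(x-c)^2$ gives

$$\Big(\int\sqrt{\mathbb EA(x)}\,\mathrm dx\Big)^2\le\frac\pi u\,(u^2m_0+m_2).$$

Take $u^2=m_2/m_0$. □

**Definition 3.2.** Let $K\ge1$. An r.v. $W\ge0$ is a *$K$-scale* for a real r.v. $X_0$ if $|X_0|\le W$ and, given $W=w>0$, $X_0$ has a density bounded by $K/w$. The class of laws that can be realized together with a $K$-scale is denoted $\mathcal C_K$.

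By Khinchine's theorem (Dharmadhikari & Joag-Dev, 1988, Ch. 1), an r.v. that is unimodal about $0$ can be written as $UY$, with $U$ uniform on $(0,1)$ and independent of $Y$. Then $W=|Y|$ is a $1$-scale, and given $W$, the r.v. $|UY|$ is uniform on $(0,W)$. Scales occur only in the proofs and are never simulated.

We use the following result of Bobkov & Chistyakov (2014), which rests on Rogozin (1987) and Ball (1986). If independent r.v.'s have densities bounded by $M_1,\dots,M_m$, then their sum has a density bounded by

$$\sqrt2\,\big(M_1^{-2}+\cdots+M_m^{-2}\big)^{-1/2}.\tag{3.1}$$

The next lemma limits how much the sweep can contribute by returning to a level it has already visited.

**Lemma 3.3.** *Let the pairs $(X_k,W_k)$ be independent, where $W_k$ is a $K$-scale for $X_k$ with conditional densities $p_k(\cdot\,|\,w)$. For $s>0$ put*

$$g_k(t)=t^2\,\mathbb E\big[p_k(t\,|\,W_k);\,0<W_k\le s\big],\qquad \tau^2=\sum_k\mathbb E[W_k^2;\,W_k\le s].$$

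*Fix $x$. Let $A_k$ be a function of the $n-1$ r.v.'s occurring in $T_k$, with $0\le A_k\le g_k(x-T_k)$. Then*

$$\mathbb E\Big(\sum_kA_k\Big)^2\le K\big(s+4\sqrt2\,\tau\big)\,\mathbb E\sum_kA_k .$$

*Proof.* Choose $p_k(\cdot\,|\,w)$ to be everywhere at most $K/w$ and to vanish outside $[-w,w]$. Then $g_k\le Ks$, so $A_k^2\le KsA_k$.

Let $\mathcal F_k=\sigma(X,X_1',\dots,X_{k-1}')$. Then $A_k$ is $\mathcal F_k$-measurable. For $l>k$, $T_l$ is an $\mathcal F_k$-measurable r.v. plus $X_k'+\cdots+X_{l-1}'$, which is independent of $\mathcal F_k$. Hence

$$\mathbb E[A_l\,|\,\mathcal F_k]\le\sup_z\mathbb E\big[W_l^2\,p_l(z-X_k-\cdots-X_{l-1}\,|\,W_l);\,0<W_l\le s\big].$$

Given $W_k,\dots,W_l$, the mean of the factor $p_l$ is the conditional density of $X_k+\cdots+X_l$ at $z$. By (3.1), this is at most $\sqrt2K(W_k^2+\cdots+W_l^2)^{-1/2}$. The bound holds at every $z$: a convolution of two or more bounded densities is continuous, and the case $W_k=\cdots=W_{l-1}=0$ is immediate.

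Put $\omega_j=W_j^2\,\mathbb I(W_j\le s)$. Using $(b-a)/\sqrt b\le2(\sqrt b-\sqrt a)$ for $0\le a\le b$, and then Jensen's inequality, we get

$$\sum_{l>k}\mathbb E[A_l\,|\,\mathcal F_k]\le\sqrt2K\,\mathbb E\sum_{l>k}\frac{\omega_l}{\sqrt{\omega_k+\cdots+\omega_l}}\le2\sqrt2K\,\mathbb E\Big(\sum_j\omega_j\Big)^{1/2}\le2\sqrt2K\tau .$$

Insert these bounds in $(\sum_k A_k)^2=\sum_kA_k^2+2\sum_{k<l}A_kA_l$. □

**Proposition 3.4.** *In the setting of Theorem 2.2, assume $v=\sum_k\mathbb EX_k^2<\infty$, and let*

$$L(x)=\sum_k(x-T_k)^2p_k(x-T_k).$$

*Then $\kappa(L)\le16.5\,v$.*

*Proof.* Use the Khinchine scales. They satisfy $\mathbb E[X_k^2\,|\,W_k]=W_k^2/3$ and $\mathbb E[X_k^4\,|\,W_k]=W_k^4/5$. Take $s^2=\sum_k\mathbb EW_k^2=3v$ and write

$$L=L_0+\sum_k\int_{w>s}L_{k,w}\,\mathbb P(W_k\in\mathrm dw),$$

where $L_0(x)=\sum_kg_k(x-T_k)$ and $L_{k,w}(x)=(x-T_k)^2p_k(x-T_k\,|\,w)$.

*Small scales.* By Lemma 3.3, Lemma 3.1 applies to $L_0$ with $H=(1+4\sqrt2)s$. We have $m_0\le v$. With $c=\mathbb ES_n$,

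$$m_2=\sum_k\mathbb E\big[X_k^2(S_n-\mathbb ES_n)^2;\,W_k\le s\big]=\sum_{k,j}\mathbb E\big[X_k^2(X_j-\mathbb EX_j)^2;\,W_k\le s\big].$$

The cross terms vanish because each contains an independent centred factor with index different from $k$. The terms with $j=k$ contribute at most $s^2v$, and the others at most $v^2$. So $m_2\le4v^2$ and

$$\kappa(L_0)\le\big(2\pi(1+4\sqrt2)\sqrt{3v}\,\big)^{1/2}(4v^3)^{1/4}\le12.1\,v .$$

*Large scales.* Since $L_{k,w}\le w$, Lemma 3.1 applies with $H=w$ and $m_0=w^2/3$. For $w>s$ we have $\operatorname{Var}T_k\le v\le w^2/3$. With $c=\mathbb ET_k$, this gives

$$m_2=\frac{w^4}5+\frac{w^2}3\operatorname{Var}T_k\le\frac{14}{45}w^4 .$$

Hence $\kappa(L_{k,w})\le\sqrt{2\pi}\,(14/135)^{1/4}w^2\le1.43\,w^2$. Integrating over $w$ and summing over $k$ gives at most $1.43\,s^2\le4.3\,v$. □

*Proof of Theorem 2.2.* Since $1/u=\int_0^\infty\mathrm e^{-\lambda u}\,\mathrm d\lambda$,

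$$Z=\int_0^\infty Z^\lambda\,\mathrm d\lambda,\qquad Z^\lambda(x)=\sum_k(x-T_k)^2\,\mathrm e^{-\lambda(x-T_k)^2}p_k(x-T_k)\,\mathrm e^{-\lambda V_k}.\tag{3.2}$$

Fix $\lambda>0$. Put $c_j=\mathbb E\mathrm e^{-\lambda X_j^2}\in(0,1]$ and $M(\lambda)=\prod_jc_j$. The densities $\widetilde p_j(t)=\mathrm e^{-\lambda t^2}p_j(t)/c_j$ are again unimodal about $0$. Their second moments are finite and add up to $-M'(\lambda)/M(\lambda)$. Let $\widetilde{\mathbb E}$ denote expectation when $X_j$ and $X_j'$ are drawn from $\widetilde p_j$, and let $\widetilde L_k=(x-T_k)^2\,\widetilde p_k(x-T_k)$.

The $(k,l)$ term of $Z^\lambda(x)^2$ is

$$c_kc_l\,\widetilde L_k\widetilde L_l\,\mathrm e^{-\lambda V_k-\lambda V_l}.$$

The exponential is at most the product of $\mathrm e^{-\lambda Y^2}$ over the *distinct* r.v.'s $Y$ occurring in $T_k$ or $T_l$. Changing the law of each such $Y$ from $p_j$ to $\widetilde p_j$ absorbs its exponential and produces a factor $c_j$. The r.v.'s in $T_k$, together with the factor $c_k$, produce $M(\lambda)$. All remaining factors are at most $1$. Therefore

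$$\mathbb EZ^\lambda(x)^2\le M(\lambda)\,\widetilde{\mathbb E}\Big(\sum_k\widetilde L_k\Big)^2 .$$

Apply Proposition 3.4 to the $\widetilde p_j$ and integrate over $\lambda$:

$$\kappa(Z)\le16.5\int_0^\infty M(\lambda)^{1/2}\,\frac{-M'(\lambda)}{M(\lambda)}\,\mathrm d\lambda=33\big(M(0)^{1/2}-M(\infty)^{1/2}\big)\le33 .$$

The error bound follows from Proposition 2.1 and (1.3). □

The last integrand is an exact derivative. This is why the number of different scales in the problem does not enter the bound.

## 4 Risk Models and Dependence

An insurance policy typically produces no claim with positive probability, and otherwise a claim whose density has a positive mode. Such a law is not unimodal, but for the usual claim densities it lies in $\mathcal C_K$.

**Example 4.1.** The class $\mathcal C_K$ contains the point mass at $0$ and is closed under scaling and mixing. It contains every density on $[-w,w]$ that is bounded by $K/w$, whatever its number of modes.

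Suppose next that $X_0>0$ and that $\log X_0$ has a unimodal density $g$ with finite maximum $g^*$. Let $\ell$ be the length of $\{g>g^*/2\}$, assume $\ell>0$, and put $\eta=\ell\wedge\frac12$. Then the law of $X_0$ lies in $\mathcal C_K$ with $K=6/\eta$.

To see this, write

$$g(y)=\theta(y)\int_0^{g^*/2}\mathbb I\big(g(y)>u\big)\,\mathrm du,\qquad 1\le\theta\le2 .$$

Cut each interval $\{g>u\}$ into pieces of length between $\eta$ and $2\eta$. This exhibits $g$ as a mixture of densities, each bounded by $2/\eta$ and supported on an interval $[y_0,y_1]$ of length at most $1$. On such a piece take $W=\mathrm e^{y_1}$. The conditional density of $X_0$ is then at most $2\mathrm e/(\eta W)$.

This covers lognormal, gamma, Weibull and Pareto claims, with $K$ depending only on the shape parameter. For lognormal$(\mu,\sigma^2)$ claims with $\sigma\ge1/4$, one may take $K=12$, whatever the claim probability. ◊

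We introduce dependence through a random environment $\Theta$. Assume that, given $\Theta$, the pairs $(X_k,W_k)$ are independent and $W_k$ is a $K$-scale for $X_k$. One replication draws $\Theta$, and then $X$ and $X'$ independently given $\Theta$. It returns (1.2) with $p_k$ replaced by the conditional density given $\Theta$.

Assume that, for some constants $D,\Gamma\ge1$,

$$\mathbb P(X_k\in\cdot\,|\,\Theta)\le D\,\mathbb P(X_k\in\cdot)\quad\text{a.s., for all }k,\tag{4.1}$$

$$\mathbb E\prod_k\big(1-h_k(X_k)\big)\le\exp\Big\{-\frac1D\sum_k\mathbb Eh_k(X_k)\Big\}\quad\text{whenever }0\le h_k\le1,\tag{4.2}$$

$$\operatorname{Var}\sum_kh_k(X_k)\le\Gamma\sum_k\mathbb Eh_k(X_k)^2\quad\text{for all bounded }h_k.\tag{4.3}$$

Independent summands satisfy these with a constant $\Theta$ and $D=\Gamma=1$.

**Theorem 4.2.** *Under these assumptions, $\mathbb EZ$ is a density of $\mathbb P(S_n\in\cdot\,,X\ne0)$, and*

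$$\kappa(Z)\le CK^4D^3\,\Gamma^{1/4}.$$

*In particular, $\kappa(Z)\le CK^4$ for any number of independent summands with laws in $\mathcal C_K$.*

The proof is in the Appendix. It needs a separate argument because the change of law in Section 3 does not preserve $\mathcal C_K$.

**Example 4.3.** Let $\Theta=(\Theta_1,\dots,\Theta_n)$ be a finite Markov chain whose initial and transition probabilities are all at least $\delta$. Given $\Theta$, let the $X_k$ be independent with laws $F_{k,\Theta_k}\in\mathcal C_K$. The tails may be quite different in different states.

Every state has probability at least $\delta$ at every time, so (4.1) holds with $D=1/\delta$. The conditional mean of $h_k(X_k)$ given the past is at least $\delta\,\mathbb Eh_k(X_k)$, which gives (4.2).

For (4.3), put $u_k^2=\mathbb Eh_k(X_k)^2$. Then $|\mathbb E[h_k(X_k)\,|\,\Theta_k]|\le u_k/\sqrt\delta$, and each transition contracts oscillations by the factor $1-\delta$. So for $j<k$,

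$$\big|\operatorname{Cov}\big(h_j(X_j),h_k(X_k)\big)\big|\le2\delta^{-1/2}(1-\delta)^{k-j}u_ju_k .$$

Hence (4.3) holds with $\Gamma=5\delta^{-3/2}$, and $\kappa(Z)$ is bounded in terms of $K$ and $\delta$ alone. ◊

For a compound Poisson sum, the sweep becomes a sliding window. Let claims with density $p$ arrive on $(0,2]$ according to a Poisson process with rate $\Lambda$. Let $T(u)$ and $V(u)$ be the sum and the sum of squares of the claims in $(u,u+1]$, and put

$$Z_{\rm CP}(x)=\Lambda\int_0^1\frac{(x-T(u))^2}{(x-T(u))^2+V(u)}\;p\big(x-T(u)\big)\,\mathrm du .$$

The integrand is a step function, so the expected work is $O(1+\Lambda)$.

**Corollary 4.4.** *If the claim law is in $\mathcal C_K$, then $\mathbb EZ_{\rm CP}$ is the density of the absolutely continuous part of the law of $T(0)$, and $\kappa(Z_{\rm CP})\le CK^4$ for all $\Lambda>0$.*

*Proof.* Let $B_1,\dots,B_N$ be the claims in $(0,1]$. By stationarity and Mecke's formula,

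$$\int h\,\mathbb EZ_{\rm CP}=\mathbb E\sum_{i\le N}h\big(T(0)\big)\frac{B_i^2}{V(0)}=\mathbb E\big[h\big(T(0)\big);\,N\ge1\big].$$

Next cut $(0,2]$ into $2n$ equal cells. Let $X_k$ and $X_k'$ be the first claims in cells $k$ and $n+k$, with value $0$ for an empty cell. These r.v.'s are independent with laws in $\mathcal C_K$, and $p_k=(1-\mathrm e^{-\Lambda/n})p$. Let $Z^{(n)}$ be their sweep estimator.

A.s., for large $n$ no cell holds two claims. Then $(T_k,V_k)=(T(u),V(u))$ throughout cell $k$, except for a bounded number of $k$. Thus $\liminf_nZ^{(n)}(x)\ge Z_{\rm CP}(x)$. Theorem 4.2 and two applications of Fatou's lemma finish the proof. □

## 5 Value-at-Risk and Conditioning on the Sum

In this section we assume the setting of Theorem 2.2. The asymptotic variance of a simulated quantile $q_\alpha$ involves $f(q_\alpha)$, which was one of the motives for density estimation in Asmussen (2017). When $\alpha$ is uniform on $(0,1)$, $q_\alpha$ has density $f$. The theorem therefore gives

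$$\int_0^1\frac{\big(\operatorname{Var}Z(q_\alpha)\big)^{1/2}}{f(q_\alpha)}\,\mathrm d\alpha\le33 .\tag{5.1}$$

So the relative error at the VaR is universally bounded on average over the level.

Capital allocation and stress testing call for the law of $X$ given $S_n=x$. In each replication, choose $k$ with probability $Z_k(x)/Z(x)$, and put $Y(x)=Y_k(x)$. Among the $R$ replications, give the $r$th a weight proportional to $Z^{(r)}(x)$. At either stage, use equal weights if all weights vanish. Let $\widehat m(x)$ be the weighted mean of the values $\xi(Y^{(r)}(x))$. Let $Y^*(x)$ be one of the $Y^{(r)}(x)$, drawn according to the weights.

**Corollary 5.1.** *If $|\xi|\le1$ and $m(x)=\mathbb E[\xi(X)\,|\,S_n=x]$, then*

$$\int\mathbb E|\widehat m(x)-m(x)|\,f(x)\,\mathrm dx\le66/\sqrt R .$$

*The total variation distance between the law of $Y^*(x)$ and that of $X$ given $S_n=x$, averaged against $f(x)\,\mathrm dx$, is at most $33/\sqrt R$.*

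*Proof.* The product $\widehat N=\widehat m\widehat f_R$ is an average of $R$ copies of $Z\xi(Y)$. By (2.1), its mean is $mf$ a.e., and its variance is at most $\mathbb EZ^2/R$. Moreover,

$$f\,(\widehat m-m)=(\widehat N-mf)-\widehat m\,(\widehat f_R-f).$$

Taking absolute values gives the first claim, since $|\widehat m|\le1$. Taking expectations first gives $f\,|\mathbb E\xi(Y^*)-m|\le\mathbb E|\widehat f_R-f|$. The right-hand side does not involve $\xi$. Let $\xi$ run through the indicators of a countable generating algebra and integrate. □

## 6 Limits of Averaging and of the AK Weights

Any nonnegative weights $\pi_k$ that add up to one give an unbiased estimator, with or without the sweep. The following result shows why the particular choices above are needed.

**Proposition 6.1.**

(a) *Without the sweep.* *For i.i.d. terms with any fixed density $p$, the estimator (1.1) has $\mathbb E\|\widehat f_R-f\|_1\ge1/2$ whenever $R\le c(p)\sqrt n$, where $c(p)>0$. For uniform$(0,1)$ terms, the same holds with any weights $\pi_k$, including the AK weights.*

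(b) *Other exponents.* *Keep the sweep, but take $\pi_k(y)$ proportional to $|y_k|^\gamma$, where $\gamma\in[0,\infty]$ and $\gamma\ne2$. Here $\gamma=0$ means equal weights and $\gamma=\infty$ means the AK weights. Then for every $R$, the supremum of $\mathbb E\|\widehat f_R-f\|_1$ over the models of Theorem 2.2 is at least $1$.*

(c) *No shape condition.* *There are independent bimodal summands for which any estimator made up of $m$ terms, each hiding a single summand, has $\|\widehat f_R-f\|_1\ge1-2mR\,2^{-n}$.*

(d) *Strong dependence.* *The power $1/4$ of $\Gamma$ in Theorem 4.2 cannot be lowered.*

*Proof.* Let $A$ be a random set determined by one replication. Integrating $f-\widehat f_R$ over the complement of the union of the $R$ copies of $A$ gives

$$\mathbb E\|\widehat f_R-f\|_1\ge1-R\,\mathbb E\int_Af-\mathbb E\int_{A^c}Z.\tag{6.1}$$

(a) Choose $d$ with $\mathbb P(|X_1-X_2|>d)\le1/4$, and take $A=[S_n-d,S_n+d]$. The last term in (6.1) is at most $1/4$. By the Kolmogorov–Rogozin inequality (Petrov, 1995, Ch. 2), intervals of length $2d$ have $f$-mass $O(n^{-1/2})$, uniformly in their position. For uniform terms take $d=1$. Then $Z$ vanishes outside $A$ for any weights.

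(b) Let $X_1$ be uniform on $(0,1)$, and let the other $N=n-1$ terms be uniform on $(0,\varepsilon)$. Take $\varepsilon=N^{-\theta}$ with $\theta$ strictly between $1/2$ and $1/\gamma$, and let $N\to\infty$. Recall that $\mathbb E\int Z_1=\mathbb E\pi_1(X)$ and $\mathbb E\int Z=1$.

If $\gamma>2$, then $\mathbb E\pi_1(X)\to1$. Take $A=[T_1,T_1+1]$, which supports $Z_1$. By (3.1), $\int_Af\le\sqrt2/(\varepsilon\sqrt N)\to0$.

If $\gamma<2$, then $N\varepsilon^\gamma\to\infty$, so $\mathbb E\pi_1(X)\to0$ by the law of large numbers. Take $A=[\min_{k\ge2}T_k,\ \max_{k\ge2}T_k+\varepsilon]$, which supports all the other terms. For $k\ge2$ the increments $T_{k+1}-T_k=X_k'-X_{k+1}$ are independent and centred. Since $f\le1$, Doob's inequality gives $\mathbb E\int_Af\le C\varepsilon\sqrt N\to0$.

In both cases the right-hand side of (6.1) tends to $1$.

(c) Let $X_k=2^kI_k+U_k/n$, with $I_k$ Bernoulli$(1/2)$ and $U_k$ uniform on $(0,1)$, all independent. Then $f$ is carried by $2^n$ disjoint intervals of equal mass. With $n-1$ summands fixed, the sum can reach only two of them.

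(d) Let $\Theta$ be uniform on $(-\frac12,\frac12)$. Given $\Theta$, let the $X_k$ be i.i.d. with density $1+\Theta(2t-1)$ on $(0,1)$. The assumptions hold with $K=D=2$ and $\Gamma=n$.

The mean $\mathbb E[S_n\,|\,\Theta]$ is uniform on an interval of length $n/6$, and $\operatorname{Var}(S_n\,|\,\Theta)\le n$. By Chebyshev's inequality, an interval of length $\ell$ therefore has $f$-mass at most $C(\ell+\sqrt n)/n$. By Doob's inequality, $Z$ is supported on an interval of expected length at most $C\sqrt n$. So (6.1) gives error at least $1/2$ for $R\le\sqrt n/C$. By (1.3), $\kappa(Z)\ge n^{1/4}/C$ for large $n$. □

## 7 Concluding remarks

For independent unimodal summands with known modes, one fixed CdMC rule estimates the density to $L^1$ accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ replications, each of linear cost. Neither the number of terms nor their laws affect the constant. Some limitations should be kept in mind:

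1. The guarantee is global. In particular, (5.1) does not give bounded relative error at a prescribed extreme quantile.
2. Theorem 4.2 gives no uniform bound for the exchangeable Gaussian, Clayton or Gumbel copulas considered by Asmussen (2017). As in Proposition 6.1(d), a common factor can move the sum much further than a sweep does. One would then want to hide the factor as well. Whether this can be done uniformly over unimodal marginals is left open.
3. The constant $33$ and the powers of $K$ and $D$ have not been optimized, and we report no numerical experiments.

## A Technical proofs

*Proof of Theorem 4.2.* Unbiasedness is Proposition 2.1 applied conditionally on $\Theta$. For the bound we use (3.2), and we may assume $\mathbb P(X\neq0)>0$. Fix $\lambda=r^{-2}$ and put

$$\chi(t)=t^2\mathrm e^{-\lambda t^2},\qquad\psi(t)=t^2\wedge\frac{r^3}{|t|},$$

$$b_k=\mathbb E\psi(X_k),\qquad b=\sum_kb_k,\qquad a=\sum_k\mathbb E\big(1-\mathrm e^{-\lambda X_k^2}\big).$$

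Then $\chi\le\psi$ and $b>0$. Since $u\wedge1\le2(1-\mathrm e^{-u})$,

$$\lambda b\le\sum_k\mathbb E(\lambda X_k^2\wedge1)\le2a.\tag{A.1}$$

Given $\Theta$ and $W_k=w>0$, the density of $X_k$ is at most $K/w$. Hence

$$\mathbb P\big(w/(4K)\le|X_k|\le w\ \big|\ \Theta,\,W_k=w\big)\ge1/2.\tag{A.2}$$

*Step 1: mass and location.* Let $\overline X_j=X_j\,\mathbb I(|X_j|\le r)$ and $\mu=\sum_j\mathbb E\overline X_j$. We claim that for every $k$,

$$\mathbb E\mathrm e^{-\lambda V_k}\le\mathrm e^{1-a/D},\qquad\mathbb E\big[(T_k-\mu)^2\mathrm e^{-\lambda V_k}\big]\le C\Gamma b.\tag{A.3}$$

The r.v.'s in $T_k$ have the joint law of $(X_j)_{j\ne k}$, so we may compute with the latter. The first bound is (4.2) with $h_k=0$ and $h_j(t)=1-\mathrm e^{-\lambda t^2}$ for $j\ne k$. For the second, write $T_k-\mu$ as

$$\sum_{j\ne k}(\overline X_j-\mathbb E\overline X_j)\ -\ \mathbb E\overline X_k\ +\ \sum_{j\ne k}X_j\,\mathbb I(|X_j|>r).$$

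Since $\mathbb E\overline X_j^2\le b_j$, the first part has second moment at most $\Gamma b$ by (4.3). The square of the second part is at most $b$. The third part is at most $Q/r$ in absolute value, where $Q=\sum_{j\ne k}X_j^2\,\mathbb I(|X_j|>r)\le V_k$. Its square, multiplied by $\mathrm e^{-\lambda V_k}$, is therefore at most

$$\lambda Q^2\mathrm e^{-\lambda Q}\le Q\mathrm e^{-\lambda Q/2}\le\sum_jX_j^2\mathrm e^{-\lambda X_j^2/2}\le2\sum_j\psi(X_j).$$

This proves (A.3).

Now let $s=\sqrt b\wedge r$. Split the conditional density of each $X_k$ given $\Theta$ into the parts coming from $0<W_k\le s$ and from $W_k>s$. This gives $Z^\lambda=Z^{\rm small}+Z^{\rm large}$.

*Step 2: small scales.* On the event in (A.2) we have $\psi(X_k)\ge\psi(w)/(16K^2)$. Since $s\le r$, (A.2) and (4.1) give

$$\sum_k\mathbb E[W_k^2;\,W_k\le s\,|\,\Theta]\le\sum_k\mathbb E[\psi(W_k)\,|\,\Theta]\le32K^2Db .$$

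Apply Lemma 3.3 conditionally on $\Theta$ and take expectations. This shows that Lemma 3.1 applies to $Z^{\rm small}$ with $H=CK^2\sqrt{Db}$.

The $k$th term of $Z^{\rm small}$ is $\mathrm e^{-\lambda V_k}$ times a kernel evaluated at $x-T_k$. The kernel is supported on $[-s,s]$, and its mass is at most $\mathbb E[\chi(X_k)\,|\,\Theta]\le Db_k$. With $c=\mu$, (A.3) yields

$$m_0\le CDb\,\mathrm e^{-a/D},\qquad m_2\le CDb\,(s^2+\Gamma b)\le CD\Gamma b^2 .$$

Hence

$$\kappa(Z^{\rm small})\le CKD^{3/4}\Gamma^{1/4}\,b\,\mathrm e^{-a/(4D)}.\tag{A.4}$$

*Step 3: large scales.* Put $\widehat W_k=4K|X_k|$. The kernel of the $k$th term of $Z^{\rm large}$ at $t$ is at most

$$K\chi(t)\,\mathbb E\big[W_k^{-1};\,W_k\ge|t|\vee s\,\big|\,\Theta\big]\le8K^2D\,\chi(t)\,\mathbb E\big[\widehat W_k^{-1};\,\widehat W_k\ge|t|\vee s\big].$$

Here we used (4.1), and the fact that $W_k\le\widehat W_k\le4KW_k$ with conditional probability at least $1/2$, by (A.2). The right-hand side does not depend on $\Theta$. Thus

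$$Z^{\rm large}\le8K^2D\sum_k\int_{w\ge s}B_{k,w}\,\mathbb P(\widehat W_k\in\mathrm dw),$$

where

$$B_{k,w}(x)=w^{-1}\chi(x-T_k)\,\mathbb I(|x-T_k|\le w)\,\mathrm e^{-\lambda V_k}.$$

Let $\rho=w\wedge r$, so that $\rho\ge s$ and $\psi(w)=\rho^3/w$. On $[-w,w]$ we have $\chi\le\rho^2$, $\int\chi\le\rho^3$ and $\int t^2\chi\le2\rho^5$. By (A.3), Lemma 3.1 applies to $B_{k,w}$ with $c=\mu$ and

$$H=\psi(w)/\rho,\qquad m_0\le C\psi(w)\,\mathrm e^{-a/D},\qquad m_2\le C\psi(w)(\rho^2+\Gamma b).$$

Therefore

$$\kappa(B_{k,w})\le C\psi(w)\,\big(1+\Gamma b/\rho^2\big)^{1/4}\,\mathrm e^{-a/(4D)} .$$

By (A.1), $b/\rho^2\le1\vee\lambda b\le1+2a$. Also $\mathbb E\psi(\widehat W_k)\le16K^2b_k$. It follows that

$$\kappa(Z^{\rm large})\le CK^4D\,\Gamma^{1/4}\,b\,(1+a)^{1/4}\,\mathrm e^{-a/(4D)}.\tag{A.5}$$

*Step 4: integration over $\lambda$.* We now display the dependence of $a$ and $b$ on $\lambda$. Since $(1+a)^{1/4}\mathrm e^{-a/(8D)}\le CD^{1/4}$, (A.4) and (A.5) give

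$$\kappa(Z^\lambda)\le CK^4D^{5/4}\Gamma^{1/4}\,b(\lambda)\,\mathrm e^{-a(\lambda)/(8D)}.$$

Let $\beta(\lambda)=\int_0^\lambda b(u)\,\mathrm du$. By Tonelli's theorem and (A.1),

$$\beta(\lambda)=\sum_k\mathbb E\int_0^{\lambda X_k^2}\big(1\wedge u^{-3/2}\big)\,\mathrm du\le3\sum_k\mathbb E(\lambda X_k^2\wedge1)\le6a(\lambda).$$

Consequently

$$\int_0^\infty b(\lambda)\,\mathrm e^{-a(\lambda)/(8D)}\,\mathrm d\lambda\le\int_0^\infty\beta'(\lambda)\,\mathrm e^{-\beta(\lambda)/(48D)}\,\mathrm d\lambda\le48D .$$

So $\kappa(Z)\le CK^4D^{9/4}\Gamma^{1/4}$, which implies the stated bound. □
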